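# Trek Separation and Discrete Bayesian Networks: A Min-Cut Law for Ranks and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian graphical model, trek separation determines the generic rank of every submatrix of the covariance matrix. Sullivant, Talaska and Draisma, who proved this, asked what the criterion means for discrete variables. We answer their question for rank constraints, by treating a Bayesian network as a tensor network with constrained tensors.

If all variables have $k$ states, the generic rank of the joint probability matrix of two sets of variables lies between $\max\{k^\tau,(k-1)^\sigma\}$ and $k^\sigma$. Here $\tau$ and $\sigma$ are the sizes of a smallest trek separator and a smallest d-separator. For $k\ge3$ the rank is therefore exponential in $\sigma$, and the base $k-1$ is optimal. For $k=2$ both bounds are attained, so the rank can equal $2$ with $\sigma$ arbitrarily large.

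We also give a separation criterion for full rank, which is necessary and sufficient for large state spaces in general position. Finally, for every fixed $k$, deciding whether the determinant vanishes identically is #P-hard. Hence no efficiently checkable separation criterion is exact at fixed $k$, unless the polynomial hierarchy collapses.

## 1 Introduction

A hidden variable with few states leaves a trace in the observed distribution: certain matrices of probabilities have low rank. Such constraints are used to learn latent structure, and their absence is a standard hypothesis in identifiability theorems (Allman et al., 2009). One would therefore like to read these ranks off the graph of the model.

For Gaussian models, this is achieved by the trek separation theorem of Sullivant et al. (2010). Among the open problems closing that paper is to determine the significance of trek separation for non-normal, and in particular discrete, variables. In this work we address that problem for the kind of constraint which trek separation was introduced to describe. We ask how the graph controls the rank of a probability matrix, and whether an exact separation theorem exists.

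Several cases are understood. Rank one is conditional independence, which is generically equivalent to d-separation (Meek, 1995). On trees there is an exact formula (Snyman et al., 2023). Rank conditions are known for phylogenetic networks (Casanellas and Fernández-Sánchez, 2021; see also arXiv:2612.22781) and for a single global confounder (Mazaheri et al., 2023). Two formulas have been proposed for general graphs. Kong et al. (2024) state that the nonnegative rank is the least number of states of a trek separator. Chen et al. (2024) give a formula with d-separators, assuming that all conditional tables have full column rank. When the state spaces have equal size, this assumption excludes every vertex with two parents. We will see that neither formula holds for generic tables on all graphs.

Our approach comes from Levine et al. (2017). Building on the quantum max-flow/min-cut bounds of Cui et al. (2016), they bound the ranks of a convolutional network by a min-cut in its tensor network. They then show that the bound survives the presence of constrained $\delta$ tensors, by routing indices along paths that respect the constraints. A Bayesian network is also a tensor network with $\delta$ tensors (Robeva and Seigal, 2019), but it has a further constraint: every table is normalized. A normalized table cannot simply discard a configuration in which two of its parents disagree. It can only report the disagreement to its descendants, and the report takes up a state. This effect lies behind the results below.

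Sec. 2 fixes notation, and sec. 3 describes the tensor network and its cuts. Sec. 4 states our results, and sec. 5 discusses what remains open. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Probability Matrices and Generic Rank

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ variables. The variable $v$ has states $0,\dots,k_v-1$, with $k_v\ge2$. Its *family* $\mathrm{fa}(v)$ consists of $v$ and its parents. A Bayesian network is a choice of *tables* $P_v(x_v\mid x_{\mathrm{pa}(v)})$, which are nonnegative and sum to one over $x_v$.

Fix disjoint sets $A,B,C\subseteq V$, with $A$ and $B$ nonempty, and a joint state $c$ of $C$. We study the matrix

$$M(x_A,x_B)=\sum_{x_{V\setminus(A\cup B\cup C)}}\ \prod_{v\in V}P_v(x_v\mid x_{\mathrm{pa}(v)}),\qquad x_C=c. \tag{1}$$

A *signed table* sums to one over $x_v$ but may have negative entries. Let $\rho$ be the largest rank of $M$ over all signed tables. Relabeling states shows that $\rho$ does not depend on $c$.

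Signed tables form an affine space, in which the positive tables are a nonempty open set. The minors of $M$ are polynomials on this space. Hence $M$ has rank $\rho$ for all Bayesian networks outside a set of measure zero, and we call $\rho$ the *generic rank*. A single assignment, signed or not, proves a lower bound on $\rho$.

### 2.2 Trek Separation

A *trek* from $u$ to $v$ is a pair of directed paths with a common source, called its top. The left path ends at $u$, the right path ends at $v$, and either may be a single vertex. A pair of sets $(L,R)$ *t-separates* two sets if every trek from the first to the second meets $L$ on its left path or $R$ on its right path. Define

$$\tau=\min\{|L|+|R| : (L,R)\text{ t-separates }A\cup C\text{ from }B\cup C\}-|C|.$$

By Theorem 2.8 of Sullivant et al. (2010), $\tau$ is the generic rank of the Gaussian conditional covariance of $A$ and $B$ given $C$. As in their proof, Menger's theorem supplies $\tau+|C|$ treks from $A\cup C$ to $B\cup C$ whose left paths are pairwise disjoint and whose right paths are pairwise disjoint.

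## 3 A Bayesian Network as a Tensor Network

For $K\subseteq V$, let $\mathcal N(K)$ be the following undirected bipartite graph. It has a node for each variable in $V$ and a node for each table $P_v$ with $v\in K$. The table $P_v$ is adjacent to the variables in $\mathrm{fa}(v)$. If a $\delta$ tensor is placed at each variable, eq. 1 is the contraction of $\mathcal N(V)$.

Let $D$ consist of $A\cup B\cup C$ and all its ancestors. The tables outside $D$ sum out of eq. 1. A *cut* is a set of variables $S\subseteq D\setminus C$ that meets every path in $\mathcal N(D)$ from $A$ to $B$ avoiding $C$. It may contain variables of $A$ and $B$. We write

$$W(S)=\prod_{v\in S}k_v,\qquad \sigma=\min_{S\text{ a cut}}|S|.$$

By the moralization criterion (Lauritzen et al., 1990), a set $S\subseteq D\setminus C$ is a cut exactly when $S\cup C$ d-separates $A\setminus S$ from $B\setminus S$. Both $\sigma$ and $\tau$ can be computed by a maximum flow.

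We use the integral max-flow/min-cut theorem in the following form. Give each variable an integer capacity $n_v\ge0$, and leave the tables unrestricted. The largest family of paths between two sets, with repetitions allowed, that uses each $v$ at most $n_v$ times has size equal to the least total capacity of a set of variables meeting all such paths.

## 4 How the Graph Affects the Rank

### 4.1 Bounds on the Rank

The upper bound is standard.

**Claim 1.** *For every cut $S$, the rank and the nonnegative rank of $M$ are at most $W(S)$.*

*Proof.* See appendix A.1.

Our first theorem shows that normalization costs at most one state per variable.

**Theorem 2.** *Let $p\ge1$ and $n_v\ge0$ be integers with $k_v>p^{n_v}$ for all $v$. Then*
$$\rho\ \ge\ \min_{S\text{ a cut}}\ \prod_{v\in S}p^{n_v}.$$
*In particular, if every $k_v\ge3$, then $\rho\ge\sqrt{\min_S W(S)}$.*

*Proof.* See appendix A.2.

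Along treks, no state has to be given up.

**Theorem 3.** *If all variables have $k$ states, then*
$$\max\{k^\tau,\ (k-1)^\sigma\}\ \le\ \rho\ \le\ k^\sigma. \tag{2}$$

*Proof.* See appendix A.2.

Thus $\rho/k^\sigma\to1$ as $k\to\infty$, on every graph. Moreover, $(k-1)^\sigma>k^{\sigma-1}$ whenever $\sigma\le(k-1)\ln k$. In that range a generic observed distribution determines the size of a smallest d-separator, hidden or not, through $\sigma=\lceil\log_k\rho\rceil$.

### 4.2 Sharpness of the Bounds

**Theorem 4.** *For every $m\ge1$ there are three DAGs, each with $C=\emptyset$, $\tau=1$ and $\sigma=m$, with the following properties when all variables have $k$ states.*

*(a) In the first, $\rho=k^m$ for every $k$.*

*(b) In the second, $\rho\le\sum_{i=0}^m(k-1)^i$ for every $k$.*

*(c) In the third, $\rho=2$ when $k=2$.*

*Proof.* See appendix A.3.

By (a), a trek separator of size one gives no upper bound on the rank, and hence none on the nonnegative rank. The trek formula of Kong et al. (2024) therefore cannot hold generically on all DAGs. By (b), the min-cut bound need not be attained, and for $k\ge3$ the bound $(k-1)^\sigma$ is optimal within a factor $(k-1)/(k-2)\le2$.

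Part (c) shows that binary variables are exceptional: with three states, the same graph has rank at least $2^m$. Adding an isolated edge from $B$ to $A$ raises $\tau$ and $\sigma$ by one and multiplies $\rho$ by $k$. So for binary variables, both ends of $2^\tau\le\rho\le2^\sigma$ are attained for every pair $1\le\tau\le\sigma$.

### 4.3 A Separation Criterion for Full Rank

We next ask when $M$ has full row rank $W(A)$. Cuts for $A$ alone do not decide this, because marginalizing part of $A$ can remove tables from the network.

For $T\subseteq A$, call $K\subseteq V$ *$T$-admissible* if:

1. every $v\in K$ lies in $T\cup B\cup C$ or has a child in $K$;
2. every table of $\mathcal N(K)$ is joined to a variable of $B$ by a path avoiding the variables $A\cup C$.

Unions of $T$-admissible sets are $T$-admissible, so there is a largest one, $K_T$. A *$T$-cut* is a set of variables, disjoint from $(A\setminus T)\cup C$, that meets every path in $\mathcal N(K_T)$ from $T$ to $B$ avoiding $(A\setminus T)\cup C$.

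**Theorem 5.** *(a) If some $T\subseteq A$ has a $T$-cut $S$ with $W(S)<W(T)$, then $\rho<W(A)$.*

*(b) Suppose that $k_v>4^n$ for all $v\notin A\cup C$. Suppose also that, for every $T\subseteq A$, every $T$-cut $S\not\supseteq T$ satisfies $W(S)\ge4^{n(n+1)}W(T)$. Then $\rho=W(A)$.*

*Proof.* See appendix A.4.

The gap between (a) and (b) does not depend on the numbers of states. Suppose that $k_v=\lceil t^{w_v}\rceil$, where the $w_v>0$ have distinct subset sums. Then for all large $t$,

$$\rho=W(A)\iff\text{no }T\subseteq A\text{ has a }T\text{-cut lighter than }T.$$

If all variables have the same large number of states, the theorem decides every case except those that depend on a tie $|S|=|T|$ with $S\ne T$.

When $C=\emptyset$ and the variables of $A$ have no children, $T$-cuts reduce to ordinary d-separators of $T$ from $B$. In general, d-separation does not suffice. Take roots $a_1,b_1,b_2$ with a common child $a_0$, and add $a_0\to a_2\to b_0$. No subset of $A=\{a_0,a_1,a_2\}$ is d-separated from $B=\{b_0,b_1,b_2\}$ by a smaller set. For $T=\{a_1\}$, however, condition 2 excludes $a_2$ from $K_T$, and condition 1 then excludes $a_0$. The empty set is a $T$-cut, so $M$ never has full row rank. The mechanism is division by a table, as in the constraints of Verma and Pearl (1990).

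### 4.4 No Exact Criterion for a Fixed Number of States

Both separators above are computable in polynomial time. The remaining gap in eq. 2 cannot be closed by any such quantity, under standard complexity assumptions.

**Theorem 6.** *Fix $k\ge2$, let all variables have $k$ states, and let $C=\emptyset$. The following problems are #P-hard under polynomial-time Turing reductions:*

*(a) computing $\rho$, even when $V=A\cup B$;*

*(b) deciding, when $|A|=|B|$, whether $\det M$ vanishes for all tables.*

*Proof.* See appendix A.5.

In the Gaussian model, a trek separator certifies that a determinant vanishes, and a trek system certifies that it does not. Suppose that either outcome in (b) had certificates of polynomial size, checkable in polynomial time. Then $\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\mathrm{NP}}$. Since $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ (Toda, 1991), the polynomial hierarchy would collapse.

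### 4.5 Reproducing the Formula for Trees

Suppose that every variable has at most one parent and $C=\emptyset$. Then every path of $G$ is a trek, and disjoint paths give disjoint treks, so $\tau=\sigma$. Eq. 2 becomes $\rho=k^\sigma$, the known formula for trees (Snyman et al., 2023). The same equality holds on every DAG with $\tau=\sigma$.

## 5 Discussion

Trek separation changes its role in passing from Gaussian to discrete models. It gives a lower bound on the rank, which is optimal for binary variables, and it gives no upper bound. From three states onward, the growth of the rank is governed by d-separation. Full rank has an exact graphical description for large state spaces in general position, and Theorem 6 obstructs such a description at any fixed size.

We have considered rank constraints only, and two finer questions about them remain. For $k\ge3$, we determine the least possible rank at a given $\sigma$ only within a factor of two. We also do not resolve the ties in Theorem 5 when all variables have the same large number of states.

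## References

- E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
- M. Casanellas and J. Fernández-Sánchez. Rank conditions on phylogenetic networks. *Extended Abstracts GEOMVAP 2019*, 2021.
- Z. Chen et al. Learning discrete latent variable structures with tensor rank conditions. arXiv:2406.07020, 2024.
- S. Cui, M. Freedman, O. Sattath, R. Stong and G. Minton. Quantum max-flow/min-cut. *J. Math. Phys.*, 2016.
- R. Evans. Margins of discrete Bayesian networks. *Ann. Statist.*, 2018.
- S. Jaggi et al. Polynomial time algorithms for multicast network code construction. *IEEE Trans. Inf. Theory*, 2005.
- L. Kong et al. Learning discrete concepts in latent hierarchical models. arXiv:2406.00519, 2024.
- S. Lauritzen, A. Dawid, B. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.
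- Y. Levine, D. Yakira, N. Cohen and A. Shashua. Deep learning and quantum entanglement: fundamental connections with implications to network design. arXiv:1704.01552, 2017.
- B. Mazaheri, S. Gordon, Y. Rabani and L. Schulman. Causal discovery in mixtures of populations. arXiv:2311.07454, 2023.
- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- *Phylogenetic networks evolving under equivariant models.* arXiv:2612.22781, 2026.
- J. Provan and M. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.*, 1983.
- E. Robeva and A. Seigal. Duality of graphical models and tensor networks. *Inf. Inference*, 2019.
- J. Snyman, C. Fox and D. Bryant. Parsimony and the rank of a flattening matrix. *J. Math. Biol.*, 2023.
- S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.*, 2010.
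- S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.*, 1991.
- T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

## Appendix A Deferred Proofs

### A.1 Upper Bound on the Rank

**Proof of Claim 1.** Fix $x_S$, and delete the variables $S\cup C$ from $\mathcal N(D)$. No remaining component meets both $A$ and $B$. The contribution of $x_S$ to eq. 1 is therefore a nonnegative function of $x_A$ times a nonnegative function of $x_B$. These functions include the indicators that $x_A$ and $x_B$ agree with $x_S$. There are $W(S)$ contributions. ∎

Apart from the restriction to $D$, normalization was not used. The argument therefore applies to any network $\mathcal N(K)$, with any set of variables held fixed.

### A.2 Lower Bounds on the Rank

**Proof of Theorem 2.** Let $\ell=\min_S\sum_{v\in S}n_v$. Choose $\ell$ paths from $A$ to $B$ in $\mathcal N(D)$, avoiding $C$ and using each variable $v$ at most $n_v$ times.

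A *codeword* of $v$ assigns one of $p$ symbols to each path through $v$. A variable on no path has a single, empty codeword. There are at most $p^{n_v}\le k_v-1$ codewords, and we identify them with distinct nonzero states of $v$. The state $0$ will report an error.

For $v\in D$, define the table as follows. If all parents hold codewords, consider the codewords of $v$ for which any two members of $\mathrm{fa}(v)$ agree on every path they share. If there are any, choose one uniformly. In all other cases output $0$.

Consider a configuration of positive probability that is nonzero on $A\cup B\cup C$. A zero is inherited by all descendants in $D$, so the configuration is nonzero throughout $D$, and all agreements hold. Consecutive variables of a path lie in a common family, so each path carries one symbol. The configuration on $D$ is thus the one, $x(y)$, induced by some $y\in\{1,\dots,p\}^\ell$. Conversely, every $x(y)$ has positive probability.

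Each of $x_A(y)$ and $x_B(y)$ determines $y$, while $x_C(y)$ is a constant $c$. The submatrix $M(x_A(y),x_B(y'))$ is therefore diagonal with positive diagonal, and $\rho\ge p^\ell$.

For the last assertion, take $p=2$ and $n_v=\lfloor\log_2(k_v-1)\rfloor\ge1$. Then $k_v\le2^{n_v+1}\le4^{n_v}$. ∎

**Proof of Theorem 3.** Claim 1 gives the upper bound. Theorem 2, with $p=k-1$ and all $n_v=1$, gives $(k-1)^\sigma$. For $k^\tau$ we use the two-receiver case of the network code of Jaggi et al. (2005), which we spell out.

First let $k$ be prime. Take the $t=\tau+|C|$ treks of sec. 2.2. Each top lies on no other trek. Give the tops independent uniform values in $\mathbb F_k$, and set the variables on no trek to zero. Each remaining variable will be a linear form in the tops, assigned in topological order.

We maintain that the last assigned variables on the $t$ left paths form a basis of these linear forms, and likewise on the right paths. This holds initially. If the next variable $v$ lies on only one path, it copies its predecessor on that path.

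Otherwise $v$ has a left predecessor $u$ and a right predecessor $u'$. Let $H_L$ and $H_R$ be the hyperplanes spanned by the other members of the two bases. Then $X_u\notin H_L$ and $X_{u'}\notin H_R$. At least one of $X_u$, $X_{u'}$ and $X_u+X_{u'}$ lies outside both hyperplanes, and we assign it to $v$.

At the end, each of $X_{A\cup C}$ and $X_{B\cup C}$ determines the tops and is determined by them. For composite $k$, run this construction independently for each prime factor, with multiplicity. The joint table of $X_{A\cup C}$ and $X_{B\cup C}$ then has $k^t$ nonzero entries, no two in the same row or column. Some value of $c$ accounts for at least $k^{t-|C|}$ of them. ∎

### A.3 The Extremal Networks

**Proof of Theorem 4.** In each construction $A=\{a_1,\dots,a_m\}$, and $B$ consists of $m$ roots. Hence $\sigma\le m$, and every trek from $A$ to $B$ has its top in $B$. In each case such a trek exists and one vertex meets all directed paths from $B$ to $A$, so $\tau=1$.

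For positive tables, the rank of $M$ is the dimension of the space of functions
$$b\mapsto\mathbb E[\varphi(X_A)\mid X_B=b]. \tag{3}$$

*(a)* Add two blocks $\alpha,\alpha'$ of $m$ hidden roots each, and a hidden variable $h$ with parents $\alpha\cup B$. Give every $a_i$ the parents $\alpha\cup\alpha'\cup\{h\}$. All directed paths from $B$ to $A$ pass through $h$.

Make the roots uniform, and let $h$ indicate whether $X_\alpha=X_B$. Put $X_A=X_\alpha$ if so, and $X_A=X_{\alpha'}$ otherwise. With $N=k^m$,
$$\Pr(X_A=a\mid X_B=b)=\frac{\mathbf 1[a=b]}{N}+\frac{N-1}{N^2}.$$
This matrix is positive definite. Hence $\rho=k^m$, and Claim 1 gives $\sigma=m$.

*(b)* Let $z^0=B$, and let $z^1,\dots,z^m$ be blocks of $m$ hidden roots each. For $1\le j\le m$, add a hidden variable $s_j$ with parents $z^{j-1}\cup z^j$, and give $a_j$ the parents $s_j$ and $z^m_j$. All directed paths from $B$ to $A$ pass through $s_1$. The sequences $a_i,z_i^m,\dots,z_i^0$ are the variables of $m$ paths that share no variable, so $\sigma=m$.

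For each variable, use the basis consisting of the constant function and the indicators of its nonzero states. Among the products of such functions on $A$, there are $(k-1)^m$ with no constant factor.

Every other product $\varphi$ ignores some $a_j$. The variables $(s_{j+1},\dots,s_m,z^m)$ are independent of $(B,s_1,\dots,s_{j-1})$. Hence eq. 3 equals $\mathbb E[\psi(s_1,\dots,s_{j-1})\mid b]$ for some $\psi$. Expand $\psi$ in the product basis. By the same independence, all factors after the first constant factor contribute only a scalar. The result lies in the span of the functions
$$\Pr(s_1=y_1,\dots,s_i=y_i\mid b),\qquad 0\le i<m,\quad y_1,\dots,y_i\ne0.$$
Counting these functions proves (b).

*(c)* Let $z^0=B$, let $z^1,\dots,z^{m-1}$ be blocks of $m$ hidden roots each, and let $a_1,\dots,a_{m-1}$ be roots. Add a chain
$$v_1\to s_1\to v_2\to s_2\to\cdots\to v_{m-1}\to s_{m-1}\to a_m,$$
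with all $v_j,s_j$ hidden. Give $v_j$ the further parents $z^{j-1}\cup z^j$, give $s_j$ the further parent $a_j$, and give $a_m$ the further parents $z^{m-1}$. All directed paths from $B$ to $A$ pass through the first vertex of the chain.

The sequences $a_j,v_j,z_j^{j-1},\dots,z_j^0$ for $j<m$, together with $a_m,z_m^{m-1},\dots,z_m^0$, give $m$ paths that share no variable. Hence $\sigma=m$.

Let $k=2$ and condition on all roots. The probability that a chain variable equals one is an affine function of the same probability for its predecessor. At $s_j$ the slope is a function $\beta_j(a_j)$. The other slopes depend only on hidden roots, and only the first vertex depends on $B$. Composing these affine maps and averaging over the hidden roots gives
$$\Pr(a_m=1\mid a_1,\dots,a_{m-1},b)=g(a_1,\dots,a_{m-1})+f(b)\prod_{j<m}\beta_j(a_j)$$
for some $f,g$. All functions in eq. 3 therefore lie in the span of $1$ and $f$. Thus $\rho\le2$, and Theorem 3 gives equality. ∎

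### A.4 The Criterion for Full Rank

**Proof of Theorem 5(a).** Suppose that $M$ has full row rank for some positive tables, and fix $T$. Starting from $K=V$, apply the following operations for as long as possible.

1. Remove from $K$ a vertex outside $T\cup B\cup C$ that has no child in $K$.
2. Take a component of $\mathcal N(K)-(A\cup C)$ that contains a table but no variable of $B$, and remove all its tables.

By induction, neither operation removes a member of $K_T$. The final set is $T$-admissible, so it equals $K_T$.

Let $M_K$ be eq. 1 with the product restricted to $K$. A variable of $A$ removed by operation 1 occurs in no remaining table, and we drop it from the row index.

Both operations preserve full row rank. Operation 1 at $v\notin A$ multiplies the matrix by a nonzero constant. At $v\in A$, it replaces the rows by sums over disjoint groups of rows. Operation 2 divides each row by a positive number, because the component contracts to a positive function of the row variables.

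Finally, fix the remaining row variables outside $T$. This leaves $W(T)$ independent rows of $M_{K_T}$. By appendix A.1, $W(T)\le W(S)$ for every $T$-cut $S$. ∎

**Proof of Theorem 5(b).** We build one signed assignment that contains a routing for every $T\subseteq A$. Signed sums of columns will then isolate each routing. Perturbing a product distribution by zero-sum terms is also the method of Evans (2018). Write $H=V\setminus(A\cup C)$, take $c=0$, and let $\delta_w$ denote the indicator of the state $w$.

By maximality, $K_T$ contains $B$, and it contains every parent in $H$ of any of its members.

*The paths.* Put $m_a=\lceil\log_2k_a\rceil$ for $a\in A$, and $m_v=\lfloor\log_2(k_v-1)\rfloor-2n\ge0$ for $v\in H$. Every $T$-cut $S\not\supseteq T$ satisfies
$$\sum_{v\in S}m_v\ \ge\ \log_2W(S)-n(2n+1)\ \ge\ \log_2W(T)+n\ \ge\ \sum_{a\in T}m_a.$$
Thus $T$ is a $T$-cut of least capacity. We can choose $\sum_{a\in T}m_a$ simple paths from $T$ to $B$ in $\mathcal N(K_T)$, avoiding $(A\setminus T)\cup C$ and using each $v$ at most $m_v$ times. Call them the *$T$-paths*. Exactly $m_a$ of them start at $a$, so all their later variables lie in $H$.

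Each path carries one bit. For $a\in T$, fix an injection $e_a$ from the nonzero states of $a$ to bit assignments on the paths starting at $a$.

*The states.* A *codeword* of $v\in H$ is a triple $(T,s,\beta)$, where $T\subseteq A$, $s\in\{\pm1\}^V$, and $\beta$ assigns bits to the $T$-paths through $v$. There are at most $4^n2^{m_v}\le k_v-1$ codewords. Identify them with distinct nonzero states.

*The tables.* Set $P_v=U_v+Q_v$, where $U_v$ is the uniform distribution for $v\in A$ and is $\delta_0$ otherwise. Define
$$Q_v=\sum_{T:\,v\in K_T}\ \sum_{s\in\{\pm1\}^V}\ \sum_\beta\ s_v\prod_{u\in\mathrm{fa}(v)}\gamma_{v,u}(x_u).$$
Here $\beta$ assigns bits to the $T$-paths that visit the table $P_v$ or a variable in $\mathrm{fa}(v)\cap H$. We call $(T,s,\beta)$ the *label* of the summand. Its factors are as follows.

- **$u\in H$.** Let $w$ be the codeword obtained by restricting the label to $u$. Put $\gamma_{v,u}=\delta_w$ if $u\ne v$, and $\gamma_{u,u}=\delta_w-\delta_0$.
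- **$u\in C$.** Put $\gamma_{v,u}=1$ if $u\ne v$, and $\gamma_{u,u}=\delta_0-\delta_1$.
- **$u\in T$.** For $x_u\ne0$, let $\gamma_{v,u}(x_u)$ indicate that $e_u(x_u)$ agrees with $\beta$ on the paths whose first edge joins $u$ to $P_v$. At $x_u=0$, give it the value zero if $u\ne v$, and the value that makes its sum zero if $u=v$.
- **$u\in A\setminus T$.** If $u\in K_T$, then $u$ has a child in $K_T$. Let $\gamma_{u,u}=h_u$, a fixed nowhere-zero function with sum zero, and let $\gamma_{v,u}=1/h_u$ for one chosen child $v\in K_T$. In all other cases put $\gamma_{v,u}=1$.

Every $\gamma_{v,v}$ has sum zero, so $P_v$ is a signed table.

*Isolating a routing.* Fix $T$ and nonzero states $y_a$ for $a\in T$. The strings $e_a(y_a)$ assign bits $\beta^*$ to all $T$-paths. Let $x_B(s)$ consist of the codewords obtained by restricting $(T,s,\beta^*)$. The column space of $M$ contains
$$\Phi_{T,y}(x_A)=\sum_{s\in\{\pm1\}^V}\Big(\prod_{v\in K_T}s_v\Big)\,M(x_A,x_B(s)).$$

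Expand $\prod_v(U_v+Q_v)$. A term is specified by the set $K$ of vertices that use $Q_v$, together with one label for each. Now sum over the variables in $H\setminus B$.

If such a variable $u$ has a child in $K$, the sum vanishes unless $u\in K$ and all labels adjacent to $u$ restrict to the same codeword. In that case it contributes one. If $u$ has no child in $K$, it contributes zero when $u\in K$ and one otherwise. Similarly, each $b\in B$ must lie in $K$, and its adjacent labels must restrict to $x_b(s)$.

The first two entries of the label are therefore constant on each component of $\mathcal N(K)-(A\cup C)$. Suppose that a component contains a table but no variable of $B$. Its common sign vector $s'$ is then free, and enters only through a nonempty product $\prod s'_v$ over distinct vertices. These terms cancel when summed over $s'$.

In the remaining terms every label begins with $(T,s)$, so $K\subseteq K_T$. Their dependence on $s$ is $\prod_{v\in K}s_v$. The sum defining $\Phi_{T,y}$ consequently retains only $K=K_T$. Agreement along each path now forces all bits to equal $\beta^*$. This one labeling does survive the sums over $H\setminus B$, by condition 1 and the closure property of $K_T$ noted above.

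It remains to multiply the factors at each $a\in A$. If $a\notin T$, their product is a nonzero constant. If $a\in T$ has a child in $K_T$, the product vanishes at $0$ and checks all bits of $e_a(y_a)$, so it is a nonzero multiple of $\delta_{y_a}$. If $a\in T$ has no child in $K_T$, all its paths start through $P_a$, and the product is $\delta_{y_a}-\delta_0$. Up to a nonzero scalar,
$$\Phi_{T,y}(x_A)=\prod_{a\in T}g^T_{a,y_a}(x_a),$$
where $\{1\}\cup\{g^T_{a,y}:y\ne0\}$ is a basis of the functions of $x_a$.

By induction on $|T|$, the column space contains every function of $x_T$. Taking $T=A$ gives $\rho=W(A)$. ∎

### A.5 Hardness

**Proof of Theorem 6(a).** Take a set $U$ of roots and a set $\Gamma$ of children, each having at most two parents in $U$. For $v\in\Gamma$ and each joint state $w$ of its parents in $U$, add a root $b_{v,w}$ whose only child is $v$. Let $A=U\cup\Gamma$, and let $B$ be the added roots. For $J\subseteq\Gamma$, let $N(J)$ be its set of parents in $U$. We claim that
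$$\rho=\sum_{J\subseteq\Gamma}(k-1)^{|J|}\,k^{|N(J)|}. \tag{4}$$

The functions $\mathbf 1[x_U=w]\prod_{v\in J}\mathbf 1[x_v=y_v]$, with all $y_v\ne0$, span the functions of $x_A$. Up to a scalar, their images in eq. 3 depend only on $(J,y,w_{N(J)})$. This gives the upper bound.

For equality, make the roots uniform and let $v$ copy the root $b_{v,w}$ selected by its parents in $U$. Distinct triples then give distinct products of indicators of nonzero states in $B$. These are linearly independent, which proves eq. 4.

Let $\Gamma(Z)$ be the set of children whose parents in $U$ all lie in $Z$. Substituting $k^{|N(J)|}=\sum_{Z\supseteq N(J)}k^{|Z|}(1-k)^{|U\setminus Z|}$ and summing over $J$ gives
$$\rho=\sum_{Z\subseteq U}(1-k)^{|U\setminus Z|}\,k^{|Z|+|\Gamma(Z)|}.$$

Given a graph $(U,E)$, attach $i$ children to each vertex and $j$ common children to the ends of each edge. With $e(Z)$ the number of edges inside $Z$, we get $\rho=F(k^{i+1},k^j)$, where
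$$F(\alpha,\beta)=\sum_{Z\subseteq U}(1-k)^{|U\setminus Z|}\,\alpha^{|Z|}\beta^{e(Z)}.$$
The values for $1\le i\le|U|+1$ and $0\le j\le|E|$ determine $F$ by interpolation. Its coefficients at $\beta^0$ give the number of independent sets of each size. Counting independent sets is #P-hard (Provan and Ball, 1983). ∎

**Proof of Theorem 6(b).** We use a determinant oracle to compute the generic rank $R$ of any network from part (a).

*Comparison with a power of $k$.* Given $m\ge1$, add new sets $A'$ and $B'$ of size $m$, and hide all old variables. Put a complete DAG on $A'$, and give each of its members all of $A$ as parents. Put a complete DAG on $B$, and give each of its members all of the new roots $B'$ as parents. The new tables realize arbitrary stochastic maps from $B'$ to $B$ and from $A$ to $A'$.

The new rank is at most $r=\min\{R,k^m\}$. To attain it, let $B'$ select $r$ independent columns of $\Pr(x_A\mid x_B)$. On their span, the sum of all coordinates is a nonzero functional, so it extends by $r-1$ coordinate functionals to a basis of the dual space. Send these $r-1$ states of $A$ to distinct states of $A'$, and send all others to one further state. The resulting matrix has rank $r$. The oracle therefore decides whether $R\ge k^m$.

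*Fine adjustment.* By eq. 4, adding a new root to $U$ with $j$ children of its own multiplies the rank by $k^{j+1}f_j$, where
$$f_j=1-(k-1)k^{-j-1},\qquad j\ge0.$$
Hence the oracle decides whether $Rq\ge1$, for any nonempty product $q$ of the numbers $f_j$.

Start with $q=1$. For $j=0,1,\dots,|A|+1$ in turn, multiply $q$ by $f_j$ as often as is possible while keeping $Rq\ge1$. Stage zero has at most $|A|$ multiplications, since $f_0=1/k$ and $R\le k^{|A|}$. For $j\ge1$,
$$-\ln f_{j-1}\le\frac{1-f_{j-1}}{f_{j-1}}\le k^2(1-f_j)\le-k^2\ln f_j,$$
so each later stage has fewer than $k^2$ multiplications. Both the number of queries and their sizes are polynomial.

At the end, $Rf_{|A|+1}<1/q\le R$. Since $R(1-f_{|A|+1})<1$, we obtain $R=\lceil1/q\rceil$. Part (a) completes the reduction. ∎
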